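# The Memory Cost of Anytime-Valid LLM Watermark Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent online detectors for large language model (LLM) watermarks keep only a running product of e-values. Their validity requires independent pivots. For a context-hashed watermark, independence fails as soon as the text repeats itself, and the usual remedy stores every window already scored. We determine how much of this history is needed. Consider detectors with $M$ bits of memory whose Type I error is at most $\alpha$ for every text. Suppose that a fixed fraction $\rho<1$ of the next-token distributions give no token more than $1-\Delta$ of the mass. For the Gumbel-max watermark with a large vocabulary, the optimal detection delay is then of order
$$\frac{\log(1/\alpha)}{\Delta}\Big(1+\frac{\log(1/\alpha)}{M}\Big).$$
Equivalently, $n$ tokens yield log-evidence of order $\min\{n\Delta,\sqrt{n\Delta M}\}$, so linear growth requires linear memory. The lower bound covers arbitrary detectors and holds even when the watermarked text almost never repeats. Up to logarithmic factors, the bound $\sqrt{nM}$ extends to every watermark whose output, given the key, is a rapidly mixing Markov chain.

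*Keywords: Large Language Models; Anytime-valid Inference; E-processes; Watermark Detection; Memory Lower Bounds*

## 1 Introduction

Watermarking lets the provider of an LLM recognize its output with a controlled rate of false accusations. In the most common schemes, a secret key and the last $m$ tokens are hashed into a pseudo-random variable that steers the next token (Aaronson, 2023; Kirchenbauer et al., 2023). The detector recomputes this variable and forms a pivot with a known null law. Optimal and near-optimal ways of scoring pivots are known for a fixed text length (Li et al., 2025; Lattimore, 2026).

Text often arrives as a stream, and Su et al. (2026) built e-processes that can be monitored continuously. Their adaptive versions consult past pivots. Luo et al. (2026) asked whether this history can be discarded. Guided by Rao–Blackwellization, they obtained e-processes that depend on a few running statistics and whose logarithms grow linearly under the watermark.

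Their analysis assumes that each null pivot is independent of the earlier ones. Under context hashing, a repeated window of $m+1$ tokens returns the same pivot. The effect can be severe. On a text consisting of one repeated token, their fixed-$\lambda$ e-process equals $\{(1-\lambda)e^{\lambda Z}\}^t$ for a single $Z\sim\mathrm{Exp}(1)$. It diverges with probability $(1-\lambda)^{1/\lambda}$, so at $\lambda=1/2$ it raises a false alarm with probability at least $1/4$, whatever the nominal level.

Fernandez et al. (2023) documented inflated false-positive rates on repetitive human text and removed them by scoring each window once. Cai et al. (2025) derived optimal rules given the full repetition pattern. Both remedies use the history of the stream. The question of Luo et al. therefore remains open for the watermark as it is implemented:

> How much evidence can a detector accumulate with $M$ bits of memory, if it must be anytime-valid for **every** text?

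Our contributions are as follows.

- **A square-root law.** We determine the minimax evidence for the Gumbel-max watermark up to constant factors, jointly in the length, memory and signal strength (Theorem 4.1). The unconstrained order of delay is attainable if and only if $M\gtrsim\log(1/\alpha)$.

- **Lower bounds for arbitrary detectors.** This is the main part of the paper. The detector may use the whole key, the source model and unlimited computation. It need not be based on pivots, e-processes or duplicate removal (Theorems 4.2 and 4.3).

- **Valid detectors with little memory.** A moving sieve attains the law. For weak, diffuse signals, a second detector keeps the duplicates and calibrates itself with decoy keys. It matches the lower bound up to a factor $\sqrt{\log n}$ (Proposition 4.4).

We know of no earlier memory lower bound for watermark detection. The closest results concern streaming uniformity testing (Diakonikolas et al., 2019) and the streaming switching lemma (Jaeger and Tessaro, 2019; Dinur, 2020). Roughly, they show that noticing collisions in a population of size $B$ requires $nM\gtrsim B$. Such statements give no information once $nM\gg B$, which is our regime. There the detector almost always notices the repetitions, and we must bound from below the exponentially small probability that it is fooled. We must also handle overlapping windows and a null text chosen without the key.

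## 2 Preliminaries

### 2.1 E-processes and bounded memory

Let $\mathcal V$ be a vocabulary of $N\ge2$ tokens. The key $K$ is random and includes any private randomness of the detector.

**Definition 2.1.** An *$M$-bit detector* has at most $2^M$ states, one of which is an absorbing rejection state. It starts in a fixed state and updates by $\sigma_t=\varphi_t(K,\sigma_{t-1},W_t)$, where $W_t$ is the $t$-th token and the maps $\varphi_t$ are arbitrary. Write $\tau$ for its rejection time. It has *level $\alpha$* if $\mathbb P(\tau<\infty)\le\alpha$ for every fixed text. Its *power at time $n$* is $\mathbb P(\tau\le n)$ under the watermark.

The level requirement is equivalent to validity for every random text independent of $K$. Access to the key and the clock is free.

By Ville's inequality, an e-process $E_t$ satisfies $\mathbb P(\sup_tE_t\ge1/\alpha)\le\alpha$ (Ramdas and Wang, 2025). Suppose it is valid for every text and computed from an $M$-bit state. Stopping it at $1/\alpha$ gives an $(M+1)$-bit detector of level $\alpha$. Our upper bounds on $\log(1/\alpha)$ therefore also bound the median of $\log E_n$.

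### 2.2 Problem formulation

Fix $m\ge1$. For $t>m$, the *context* is $\mathbf c_t=(W_{t-m},\dots,W_{t-1})$ and the *window* is $X_t=(\mathbf c_t,W_t)$. As usual, the hash is modeled as a random function: the key contains independent uniform variables $U(x)$, $x\in\mathcal V^{m+1}$.

A *source* produces the first $m$ tokens and then the next-token prediction (NTP) distributions $P_t$. It uses the past tokens and its own randomness, which is independent of $K$. The Gumbel-max watermark outputs
$$W_t=\arg\max_{w:P_t(w)>0}\ \frac{\log U(\mathbf c_t,w)}{P_t(w)} .$$
Step $t$ is *fresh* if $\mathbf c_t$ differs from all earlier contexts. Given $\Delta\in(0,1/2]$, it is *regular* if $\max_wP_t(w)\le1-\Delta$.

We write $\nu(\phi)$ for the integral of $\phi$ under $\nu$. Logarithms are natural, and the constants $c,C$ may change from line to line.

## 3 Online Watermark Detection

### 3.1 A signed pivot

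Reduce the pivot $U(x)$ to the sign
$$s(x)=\mathbf 1\{U(x)>1-\Delta\}-\mathbf 1\{U(x)\le\Delta\}.$$
Given all the absolute values $|s(x)|$, the nonzero signs of distinct windows are independent fair coins. A detector may thus use $|s|$ to decide which windows to score. Under the watermark, regular fresh steps favor $+1$ (Lemma A.1).

### 3.2 E-process construction

Let $H$ be an auxiliary random function that sends each window to a uniform cell of $\{1,\dots,r\}\times\{1,\dots,2b\}$. The detector works through the $r$ rows in order and remembers the used cells of the current row only.

> **Algorithm 1** (moving sieve). Input: $\alpha$, $\lambda\in(0,1)$, integers $b,r$.
>
> Set $j\leftarrow1$, $D\leftarrow\emptyset$, $E\leftarrow1$. For $t=m+1,m+2,\dots$, *select* step $t$ if $s(X_t)\ne0$ and $H(X_t)=(j,i)$ for some $i\notin D$. At a selected step:
> 1. Set $E\leftarrow E\,(1+\lambda s(X_t))$ and $D\leftarrow D\cup\{i\}$.
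> 2. If $|D|=b$, set $j\leftarrow j+1$ and $D\leftarrow\emptyset$.
> 3. If $E\ge1/\alpha$, reject.

**Theorem 3.1.** Algorithm 1 has level $\alpha$ and can be run with $2b+O(m\log N+\log(rb))$ bits.

Over $n$ tokens, about $n\Delta/r$ windows meet an open cell, and there is room for $rb$ of them. Balancing the two gives $\sqrt{n\Delta b}$ selections. The construction combines the bit array of Bloom (1970) with the idea behind online selection of a monotone subsequence (Samuels and Steele, 1981).

### 3.3 Decoy keys for weak signals

When signs have a small mean $\mu>0$ and second moment $v$, discarding most of them is wasteful. Instead, split the scored steps into $r$ epochs of length $T=\lfloor(n-m)/r\rfloor$. Let $H$ now hash windows uniformly to $\{1,\dots,r\}$, and let $e_1,\dots,e_k$ be independent random $\pm1$ functions of the window. In epoch $j$, sum over the steps with $H(X_t)=j$ to form
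$$S=\sum s(X_t),\qquad S_i=\sum|s(X_t)|\,e_i(X_t),\quad i\le k.$$
The epoch *passes* if $S\ge T\mu/(2r)$ and $k^{-1}\sum_iS_i^2\le20Tv/r$. The *decoy detector* rejects once at least $r/2$ epochs have passed. The sums $S_i$ are the sketch of Alon et al. (1999), and they expose the variance caused by repetition.

## 4 Theoretical Guarantees

We begin with the class of watermarked sources. Put $\kappa=1/20000$.

**Assumption 4.1.** With probability at least $0.99$, among the steps up to time $n$, at least $\rho n$ are regular and at most $\kappa\rho\Delta n$ are not fresh.

The NTP distributions may otherwise depend on the past in any way.

**Theorem 4.1 (square-root law).** Fix $m\ge1$ and $\rho\in(0,1)$. There are constants $c,C>0$, depending only on $m$ and $\rho$, with the following property. Suppose that
$$N\Delta^2\ge C\log N,\qquad C/\Delta\le n\le c\Delta N^m,\qquad M\ge C\log N,$$
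and put $\Psi=\min\{n\Delta,\sqrt{n\Delta M}\}$.

1. If $\log(1/\alpha)\le c\Psi$, then Algorithm 1, suitably tuned, uses at most $M$ bits and has power at least $0.9$ at time $n$ against every source satisfying Assumption 4.1.
2. If $\log(1/\alpha)\ge C\Psi$, then there is a source satisfying Assumption 4.1 against which every $M$-bit detector of level $\alpha$ has power less than $1/2$ at time $n$.

Solving for $n$ gives the delay in the abstract. The condition on $M$ allows the detector to hold a few windows. The upper bound on $n$ keeps the text from exhausting the contexts.

Log-evidence of order $n\Delta$ thus requires $M\gtrsim n\Delta$, a constant number of bits per informative token. With polylogarithmic memory, the best growth is $\sqrt{n\Delta}$ up to logarithmic factors.

Part 2 follows from a bound that holds source by source and for any watermark. Call a watermarked text *keyed Markov* if, given $K$, it is a time-homogeneous Markov chain of order $m$. Write $Q_K(w\mid\mathbf c)$ for its transition probabilities. Gumbel-max text with i.i.d. NTP distributions is an example.

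**Assumption 4.2.** The text is keyed Markov. Its first $m$ tokens are i.i.d. from a fixed law $q$, independently of $K$. For keys in a set of probability at least $0.9$, the ratio $f(\mathbf c,w)=Q_K(w\mid\mathbf c)/q(w)$ satisfies, for all $\mathbf c$ and $w$,
$$\varepsilon\le f(\mathbf c,w)\le1/\varepsilon,\qquad\sum_wq(w)\{f(\mathbf c,w)-1\}^2\le d.$$

Here $\varepsilon\in(0,1/2]$, and $d>0$ measures the signal per token. The assumption covers the soft green-list watermark with bias $\delta\le1$ on a uniform source, with $d=O(\delta^2)$. It also covers Gumbel-max sources in which some tokens are forced (Appendix B.3).

**Theorem 4.2.** Under Assumption 4.2, every $M$-bit detector of level $\alpha$ with power at least $1/2$ at time $n$ satisfies
$$\log(1/\alpha)\le C\Big(1+\min\big\{nd,\ \sqrt{nd\,(M+\log n)}\big\}\Big),$$
where $C$ depends only on $m$ and $\varepsilon$.

The null text in the proof mixes new random phrases with draws from a stock of $B$ phrases. With probability $e^{-O(Bd)}$, the stock happens to look slightly *more* watermarked than the source, by the amount needed to offset the new phrases. The detector then gains only about $M/B$ nats per phrase. Minimizing $Bd+nM/B$ gives the bound.

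The constant in Theorem 4.2 can be exponential in $m$, and it requires $\varepsilon>0$. The next result removes both restrictions at the price of logarithmic factors.

**Assumption 4.3.** The text is keyed Markov, with any initial law. There is an integer $g\ge m$ such that, for keys in a set of probability at least $0.9$, the laws of the context $g$ steps after any two starting contexts are within total variation distance $1/(20n)$.

**Theorem 4.3.** Under Assumption 4.3, put $G=g\log N+\log n$. Every $M$-bit detector of level $\alpha$ with power at least $1/2$ at time $n$ satisfies, for an absolute constant $C$,
$$\log(1/\alpha)\le C\sqrt{n\,(M+G)\,G\log N}.$$

In particular, let the $P_t$ be i.i.d., with masses $1-\Delta$ and $\Delta$ on a uniformly random ordered pair of tokens. This source meets the non-degeneracy and $m$-dependence assumptions of Luo et al. (2026). For $N\ge4$ it satisfies Assumption 4.3 with $g=O_m(\log n)$ (Appendix B.3). Hence
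$$\log(1/\alpha)=O_m\big(\sqrt{nM}\,\log n\,\log^{3/2}N\big).$$
So even under their assumptions, linear growth and validity for every text together require memory $n/\mathrm{polylog}(nN)$.

Finally, the dependence on $d$ in Theorem 4.2 is nearly sharp for diffuse signals too.

**Proposition 4.4.** Suppose the text can be coupled with i.i.d. signs of mean $\mu>0$ and second moment $v$ so that, with probability at least $0.99$, the windows up to time $n$ are distinct and carry these signs. Put $d'=\mu^2/v$. There are absolute constants $c,C$ such that, if $n\ge4m$, $nd'\ge C$, $M\ge C\log(nN^m)$ and
$$\log(1/\alpha)\le c\min\big\{nd',\sqrt{nd'M/\log n}\big\},$$
then a decoy detector with $M$ bits has level $\alpha$ and power at least $0.8$ at time $n$.

For the source of Appendix B.3 with a fraction $\varrho\le1/2$ of regular steps and $n^2\le0.01(N/2)^m$, both $d$ and $d'$ are of order $\varrho^2\Delta$. The two bounds then agree up to $\sqrt{\log n}$, uniformly in $\varrho$ and $\Delta$.

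We have not optimized constants, and we do not know whether the logarithmic factors in Theorem 4.3 and Proposition 4.4 are necessary. The lower bounds use validity for every text, so an assumed limit on human repetition could reduce the cost. Watermarks keyed by absolute position fall outside Assumptions 4.2 and 4.3.

## Appendix A. Proofs for the Detectors

### A.1 Proof of Theorem 3.1

Fix a text, and condition on $H$ and all the values $|s(x)|$. The selected steps are then determined. No cell is used twice and equal windows have equal cells, so the selected windows are distinct. Their signs are therefore independent and uniform on $\{\pm1\}$. Thus $E$ is a nonnegative martingale of mean one along the selections, and Ville's inequality applies.

It suffices to store the last $m$ tokens, the set $D$, and the numbers of selected positive and negative signs. These two counts determine $j$ and $E$. ∎

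### A.2 Proof of Theorem 4.1, part 1

Let $\mathcal F_t$ be generated by the source's randomness and by $U(\mathbf c_i,\cdot)$ and $H(\mathbf c_i,\cdot)$ for $i\le t$. At a fresh step, $U(\mathbf c_t,\cdot)$ and $H(\mathbf c_t,\cdot)$ are independent of $\mathcal F_{t-1}$. Put $p_t^\pm=\mathbb P(s(X_t)=\pm1\mid\mathcal F_{t-1})$.

**Lemma A.1.** At a fresh step, $p_t^-\le\Delta\le p_t^+$. If the step is also regular, then $p_t^+\ge8\Delta/7$.

*Proof.* The pivot has conditional distribution function $F(y)=\sum_wP_wy^{1/P_w}\le y$, where $P_w=P_t(w)$ (Fernandez et al., 2023). This gives the first claim. At $y=1-\Delta\le e^{-\Delta}$,
$$y-F(y)=y\sum_wP_w\big(1-y^{(1-P_w)/P_w}\big)\ge\frac{1-e^{-1}}2\sum_w\min\{P_w,\Delta(1-P_w)\}.$$
At a regular step, the tokens with $P_w\le1/2$ have total mass at least $\Delta$. The last sum is then at least $\Delta/2$, and $(1-e^{-1})/4>1/7$. ∎

Choose
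$$b=\lfloor\min\{M/4,n\Delta\}\rfloor,\qquad r=\lceil4\sqrt{n\Delta/b}\,\rceil,\qquad\lambda=\rho/480,$$
and put $\gamma=n\Delta/r$. Then $\gamma\ge c\Psi$ and $16\gamma\le rb\le25\gamma$. Theorem 3.1 gives the memory bound.

Run the sieve to time $n$ without stopping at rejection. Let $N^\pm$ count the selected signs, and let $a_t$ be the fraction of all cells that are open before step $t$. Always $a_t\le1/r$, and $a_t\ge1/(2r)$ until the rows are exhausted.

*Fresh steps.* The selections of each sign at fresh steps have compensator $A^\pm=\sum_{t\text{ fresh}}a_tp_t^\pm$. The associated martingales have variance at most $rb\le25\gamma$. Since $\gamma$ is at least a large constant, Chebyshev's inequality shows that both counts are within $\rho\gamma/200$ of their compensators with probability at least $0.98$.

*Other steps.* Condition on the text and $U$, which are independent of $H$. Fix $t$, let $x=X_t$, and run the sieve with all occurrences of $x$ ignored. The open cells of this run at time $t$ are independent of $H(x)$. If the true run selects $x$ at time $t$, it did not select $x$ earlier, so the two runs agree before $t$. Hence step $t$ is selected with probability at most $1/r$. By Markov's inequality, with probability at least $0.99$, at most $100\kappa\rho\gamma=\rho\gamma/200$ of the first $\lfloor\kappa\rho\Delta n\rfloor$ non-fresh steps are selected.

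These events and the event in Assumption 4.1 hold together with probability at least $0.96$. On their intersection, $A^-\le\gamma$ gives $N^-\le2\gamma$.

If the rows are exhausted, then $N^+-N^-=rb-2N^-\ge12\gamma$. Otherwise, Lemma A.1 gives
$$A^+-A^-\ge\frac{0.9\rho n}{2r}\cdot\frac{\Delta}{7}\ge\frac{\rho\gamma}{16}.$$
In both cases $N^+-N^-\ge\rho\gamma/30$. Using $\log(1\pm\lambda)\ge\pm\lambda-\lambda^2$, we obtain
$$\log E\ge(\lambda-\lambda^2)(N^+-N^-)-2\lambda^2N^-\ge\lambda\rho\gamma/120\ge c\Psi.\qquad∎$$

### A.3 Proof of Proposition 4.4

Take $k=\lfloor c_0\min\{nd',M/\log n\}\rfloor$ for a small absolute $c_0$, and $r=\lfloor\sqrt{nd'/(2k)}\rfloor$. The counters fit in $M$ bits, $k$ is at least a large constant, and $Td'/r\ge k$. Put $a=Tv/r$.

*Level.* Fix a text and condition on $H$ and $|s|$. Different epochs use disjoint sets of windows, so they are independent. Within an epoch, $S,S_1,\dots,S_k$ are i.i.d. weighted sums of fair signs, with some variance $F$.

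If $F\le1000a$, Hoeffding's inequality bounds the passing probability by $\exp\{-Td'/(8000r)\}$. If $F>1000a$, then $\mathbb ES_i^4\le3F^2$ and the Paley–Zygmund inequality give $\mathbb P(S_i^2>500a)\ge1/12$. Passing allows at most $k/25$ such indices, which has probability at most $e^{-ck}$.

In either case an epoch passes with probability at most $e^{-ck}$. The level is therefore at most $2^re^{-ckr/2}\le e^{-ckr/4}$, and $kr$ is of order $\sqrt{nd'k}$.

*Power.* With distinct windows and i.i.d. signs, $\mathbb ES=T\mu/r$, $\operatorname{Var}S\le a$ and $\mathbb ES_i^2=a$. By the Chebyshev and Markov inequalities, an epoch fails with probability at most $4/k+1/20$. More than half fail with probability at most $8/k+0.1$. The coupling costs a further $0.01$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Two lemmas

For laws $\Pi,\Pi'$ and an event $\mathcal E$, data processing gives
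$$\Pi(\mathcal E)\ge\exp\Big\{-\frac{\mathrm{KL}(\Pi'\|\Pi)+\log2}{\Pi'(\mathcal E)}\Big\}.\tag{1}$$
We also use that a $[0,1]$-valued variable with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$.

**Lemma B.1.** Consider two sequences of Markov kernels, $\mathsf P$ and $\mathsf Q$, for a finite-state chain $\sigma_0,\dots,\sigma_T$ with fixed $\sigma_0$. Let $\mathcal R$ be a set of states, and put $V_i(\sigma)=\mathsf P(\sigma_T\in\mathcal R\mid\sigma_i=\sigma)$. Suppose that $\beta>0$ and, for all $i$ and $\sigma$,
$$\log\mathbb E_{\mathsf Q}\big[e^{\beta V_i(\sigma_i)}\mid\sigma_{i-1}=\sigma\big]\ge\beta V_{i-1}(\sigma)-\delta_i.\tag{2}$$
If $\beta V_0(\sigma_0)\ge1+\sum_i\delta_i$, then $\mathsf Q(\sigma_T\in\mathcal R)\ge e^{-\beta}$.

*Proof.* Iterating (2) gives $e\le\mathbb E_{\mathsf Q}e^{\beta V_T(\sigma_T)}\le1+e^\beta\mathsf Q(\sigma_T\in\mathcal R)$. ∎

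The next lemma is the key step. It is an analogue, for a finite stock, of reverse hypercontractivity (Mossel et al., 2013). Its loss does not depend on the size of $\phi$ or of the alphabet.

**Lemma B.2.** Let $\nu=\eta q+(1-\eta)\nu'$ be a mixture of laws on a finite set, with $\eta q\ge e^{-\Lambda}(1-\eta)\nu'$ and $\Lambda\ge1$. Draw $A_1,\dots,A_B$ independently from $\nu'$, and put
$$\mu_A=\eta q+\frac{1-\eta}B\sum_{i=1}^B\delta_{A_i}.$$
If $u>0$ and $B\ge24\Lambda u$, then for every real function $\phi$, with probability at least $1-e^{-u}$,
$$\log\mu_A(e^\phi)\ge\nu(\phi)-24\Lambda u/B.$$

*Proof.* Put $\lambda=1/(12\Lambda)$ and $\psi(h)=h-1-\log h\ge0$. We claim that, for all $h>0$,
$$\frac{1-e^{-\lambda(h-1)}}\lambda+e^{-\Lambda}\psi(h)\ge\log h.\tag{3}$$

If $h\le6\Lambda$, then $\psi(h)\ge(h-1)^2/(2\max\{h,1\})\ge\lambda(h-1)^2$. The first term of (3) is then at least $h-1-\lambda(h-1)^2\ge\log h$.

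If $h>6\Lambda$, the first term is at least $12\Lambda(1-e^{-1/4})\ge\Lambda$, and $\psi(h)\ge h/2$. The claim follows from $\log h\le\Lambda+e^{-\Lambda}h/2$.

Now normalize $\nu(\phi)=0$ and take $h=e^\phi$. Integrating (3) and using $1-x\le e^{-x}$ gives
$$\mathbb Ee^{-\lambda(h(A_1)-1)}\le\exp\big[-\lambda\{\nu'(\phi)-e^{-\Lambda}\nu'(\psi(h))\}\big].$$
By Markov's inequality, with probability at least $1-e^{-u}$,
$$\frac1B\sum_i(h(A_i)-1)\ge\nu'(\phi)-e^{-\Lambda}\nu'(\psi(h))-\frac u{\lambda B}.$$
Also $q(h-1)=q(\phi)+q(\psi(h))$. Combine these two relations with weights $1-\eta$ and $\eta$. The terms in $\phi$ sum to $\nu(\phi)=0$. The terms in $\psi$ have a nonnegative sum, by the domination hypothesis. Thus $\mu_A(h)\ge1-12\Lambda u/B$. Finally, $\log(1-x)\ge-2x$ on $[0,1/2]$. ∎

### B.2 Proof of Theorem 4.2

Constants here depend only on $m$ and $\varepsilon$. Call a key *good* if it satisfies the bounds in Assumption 4.2.

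With probability at least $1/3-0.1$, the key is good and the conditional power is at least $1/4$. For such a key, the first $n$ tokens have relative entropy at most $nd$ with respect to $q^{\otimes n}$. Applying (1) with an i.i.d. null text gives $\log(1/\alpha)\le C(1+nd)$. It remains to prove the square-root bound.

**Step 1: splitting the text into phrases.** We use the splitting of Athreya and Ney (1978) and Nummelin (1978). Fix a good key and group the tokens into blocks of length $m$. The blocks form a Markov chain whose transition density $F$, relative to $q^{\otimes m}$, lies in $[\varepsilon^m,\varepsilon^{-m}]$. Each row has $\chi^2$-divergence from $q^{\otimes m}$ at most $\min\{(1+d)^m-1,\varepsilon^{-2m}\}\le C\min\{d,1\}$. Only this consequence is used below, so we may assume $d\le1$.

Put $p=\varepsilon^m/2$ and write $F=p+(1-p)\widetilde F$. Then $p\le\widetilde F\le1/p$, and each row of $\widetilde F$ has $\chi^2$-divergence at most $Cd$.

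The chain can be generated by declaring each block *blank* independently with probability $p$. Blank blocks are drawn from $q^{\otimes m}$ and the others from $\widetilde F$. The first block is blank. A *phrase* is a blank block together with the non-blank blocks that follow it.

Let $J=(j_1,\dots,j_n)$ be the lengths, in blocks, of the first $n$ phrases, which cover the first $n$ tokens. These lengths are i.i.d. with $\mathbb P(j_i=j)=p(1-p)^{j-1}$, whatever the key. For keys that are not good, draw $J$ from this law independently of the text.

Given $J$ and a good key, the phrases are independent. A phrase of length $j$ has a law $\nu_j$ whose density $f_j$ relative to $q_j=q^{\otimes jm}$ satisfies
$$p^j\le f_j\le p^{-j},\qquad\mathrm{KL}(\nu_j\|q_j)\le Cjd.$$
The second bound follows from the chain rule.

**Step 2: offsetting the new phrases.** Put $\eta_j=p^j/2$ and define $\nu_j'$ by $\nu_j=\eta_jq_j+(1-\eta_j)\nu_j'$. Lemma B.2 applies with $\Lambda_j=\log(2p^{-2j})\le Cj$.

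The density $f_j'$ of $\nu_j'$ satisfies $f_j'\ge f_j/2$ and $|f_j'-1|\le2|f_j-1|$. From the identity
$$y\log y-y+1=(y-1)^2\int_0^1\frac{1-t}{1-t+ty}\,dt$$
we obtain $\mathrm{KL}(\nu_j'\|q_j)\le8\,\mathrm{KL}(\nu_j\|q_j)\le Cjd$.

**Step 3: the null text.** Put $u=M\log2+\log(2n)$. Draw $J$, and let $n_j$ be the number of its entries equal to $j$. Call $j$ *frequent* if $n_jd>u$. For each frequent $j$, draw a stock of
$$B_j=\big\lceil24\Lambda_j\sqrt{n_ju/d}\,\big\rceil$$
independent phrases from $q_j$. Since $d\le1$, we have $B_j\ge24\Lambda_ju$.

Given the stocks, generate the $n$ phrases independently. For a frequent length $j$, use $q_j$ with probability $\eta_j$ and a uniform entry of stock $j$ otherwise. For any other length, use $q_j$. This text is independent of the key, so it is rejected with probability at most $\alpha$.

**Step 4: the probability of rejection.** Fix $J$ and a good key for which the conditional power is at least $1/4$. Let $\Pi$ be the law of the stocks, and let $\Pi'$ be their law when the entries are drawn from $\nu_j'$ instead. For a sufficiently large constant $C_1$, put
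$$\Gamma=C_1\sum_jj^2\sqrt{n_jud},\qquad\beta=4(\Gamma+1).$$
Then $\mathrm{KL}(\Pi'\|\Pi)\le C\sum_{j\text{ frequent}}B_jjd\le\Gamma$.

Apply Lemma B.1 to the detector's states at the ends of phrases. Here $\mathsf P$ is the watermarked law, $\mathsf Q$ is the null law given the stocks, and $\mathcal R$ contains only the rejection state. For each $i$ and $\sigma$, let $\phi_{i,\sigma}(z)$ be $\beta V_i$ evaluated at the state reached by reading $z$ as the $i$-th phrase from $\sigma$. These functions do not depend on the stocks, and $\nu_{j_i}(\phi_{i,\sigma})=\beta V_{i-1}(\sigma)$.

If $j=j_i$ is not frequent, Jensen's inequality gives
$$\log q_j(e^\phi)\ge\nu_j(\phi)-\mathrm{KL}(\nu_j\|q_j).$$
So (2) holds with $\delta_i=Cjd$. Since $n_jd\le u$, the phrases of this length contribute at most $Cj\sqrt{n_jud}$ in total.

For frequent lengths, apply Lemma B.2 with a union bound over the at most $n2^M$ pairs $(i,\sigma)$. A union bound over memory states is familiar from Nisan and Zuckerman (1996). On an event $\mathcal E$ with $\Pi'(\mathcal E)\ge1/2$, inequality (2) holds for all these pairs with $\delta_i=\sqrt{ud/n_{j_i}}$. Each frequent length contributes $\sqrt{n_jud}$.

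Hence $\sum_i\delta_i\le\Gamma$. On $\mathcal E$, Lemma B.1 shows that the null text is rejected with probability at least $e^{-\beta}$. By (1), $\Pi(\mathcal E)\ge e^{-2\Gamma}/4$. Given this key and $J$, the rejection probability is therefore at least $e^{-6\Gamma-4}/4$.

**Step 5: averaging.** By Jensen's inequality,
$$\mathbb E\Gamma\le C_1\sqrt{nud}\,\sum_jj^2\sqrt{p(1-p)^{j-1}}\le C\sqrt{nud}.$$
With probability at least $1/3-0.1-0.1$, the pair $(K,J)$ is as in Step 4 and $\Gamma\le10\,\mathbb E\Gamma$. It follows that $\alpha\ge\exp\{-C(1+\sqrt{nud})\}$. ∎

### B.3 The hard Gumbel-max source and Theorem 4.1, part 2

Let the first $m$ tokens be independent and uniform, and let the $P_t$ be i.i.d. as follows. With probability $\varrho$, put masses $1-\Delta$ and $\Delta$ on a uniform ordered pair of distinct tokens. Otherwise put all the mass on a uniform token. The watermarked text is keyed Markov, and we take $q$ uniform.

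Fix a context. Put $\xi_w=-\log U(\mathbf c,w)$ and $\omega=\Delta/(1-\Delta)$. A token $w$ of mass $\Delta$ beats a token $w'$ of mass $1-\Delta$ exactly when $\xi_w<\omega\xi_{w'}$, which has probability $\Delta$. Let $a_w$ and $b_w$ be the fractions of $w'\ne w$ with $\xi_w<\omega\xi_{w'}$ and with $\xi_{w'}<\omega\xi_w$, respectively. Then
$$f(\mathbf c,w)=1+\varrho(a_w-b_w)\in[1-\varrho,2],\qquad\frac1N\sum_w(f-1)^2\le2\varrho^2\bar a,$$
where $\bar a=N^{-1}\sum_wa_w=N^{-1}\sum_wb_w$ has mean $\Delta$.

Changing one $\xi_w$ moves $\bar a$ by at most $2/N$. McDiarmid's inequality therefore gives $\mathbb P(\bar a>2\Delta)\le e^{-N\Delta^2/2}$. When $N\Delta^2\ge C\log N$ and $\varrho<1$, a union bound over the $N^m$ contexts verifies Assumption 4.2 with
$$\varepsilon=\min\{1-\varrho,1/2\},\qquad d=4\varrho^2\Delta.$$

Given the key and the past, each token has probability at most $2/N$. Two contexts at distinct positions, overlapping or not, thus agree with probability at most $(2/N)^m$. The expected number of non-fresh steps is at most $n^2(2/N)^m$.

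Take $\varrho=(1+\rho)/2$. For $C\le n\le c\Delta N^m$, Markov's inequality and the law of large numbers verify Assumption 4.1. Since $\log n\le m\log N\le M$ and $\Psi\ge1$, Theorem 4.2 proves part 2. ∎

Two other properties of this source were used in Section 4.

*Signs.* At fresh steps the signs are i.i.d., and the pivot density is at most $2$. With Lemma A.1, this gives $\varrho\Delta/7\le\mu\le2\varrho\Delta$ and $\Delta\le v\le3\Delta$.

*Mixing.* Let $\varrho=1$ and $N\ge4$. Then $f(\mathbf c,w)\ge1-b_w$, which is at least the fraction of $w'\neq w$ with $\xi_{w'}>\xi_w$. For any two contexts, at least $N/4$ tokens have $f\ge1/4$ in both. Two copies of the chain can therefore be coupled so that their next tokens agree with probability at least $1/16$. After $m$ successive agreements they coalesce. Hence Assumption 4.3 holds with $g=m\lceil16^m\log(20n)\rceil$.

### B.4 Proof of Theorem 4.3

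Put $\Xi=G(M+G)$. A uniform null text gives $\alpha\ge N^{-n}/2$, which proves the theorem if $\Xi\ge n\log N$. Assume otherwise, and put
$$\ell=\big\lceil g^{-1}\sqrt{n\Xi/\log N}\,\big\rceil\le n,\qquad R=\lceil n/(g\ell)\rceil.$$

**Step 1: separators and connectors.** With probability at least $0.2$, the key satisfies the mixing condition and has conditional power at least $1/4$. Fix such a key.

After the initial context $a_0$, cut the text into segments of $g$ tokens. The last $m$ tokens of segment $i$ form its *separator* $a_i$, and the others form its *connector* $y_i$. Given the separators, the connectors are independent, with laws $\chi(\cdot\mid a_{i-1},a_i)$. Define these laws arbitrarily where they are undetermined.

Let $\pi$ be the law of the context $g$ steps after one fixed context. Replace $a_1,a_2,\dots$ by i.i.d. draws from $\pi$, and call the resulting law $\mathsf P$. This changes the law of the first $n$ tokens by at most $1/20$ in total variation. We may thus fix $a_0$ so that the power under $\mathsf P$ is at least $1/5$.

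A *round* consists of $\ell$ segments. At the ends of rounds, the detector's state and the last separator form a Markov chain with at most $2^MN^m$ states. We follow it for $R$ rounds.

**Step 2: a Dirichlet inequality.** Put $\eta=1/(4\ell)$, $\Lambda=\log(N^{3g}/\eta)$ and $\theta=1/\Lambda$. For a law $\nu$ on a finite set, a *pool for $\nu$* is a random law $D\sim\mathrm{Dirichlet}(\theta\nu)$. For $h>0$,
$$\mathbb E\,D(h)^{-\theta}=\exp\{-\theta\nu(\log h)\}.\tag{4}$$
This is the identity of Cifarelli and Regazzini (1990). To verify it, write $D=(Z_z/Z)_z$, with independent gamma variables $Z_z$ of shapes $\theta\nu(z)$. Their sum $Z$ is independent of $D$. Both sides of (4) then equal $\mathbb E\exp\{-\sum_z(h(z)-1)Z_z\}$.

Take independent pools for $\pi$, one for each position $i\le\ell$. Also take independent pools for $\chi(\cdot\mid a,a')$, one for each triple $(i,a,a')$ with $2\le i\le\ell$. Generate a round by drawing its separators and then its connectors from the corresponding pools. The first connector is instead drawn from $\chi$ itself. The same pools serve in every round.

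Let $D^*$ be the resulting random law of a round, given the preceding separator. For every positive function $h$ of the round,
$$\mathbb E\,D^*(h)^{-\theta}\le\exp\{-\theta\mathsf P(\log h)\}.\tag{5}$$

We prove (5) by induction on the number of draws. Let $h_1(z)$ be the average of $h$ over the later draws when the first draw is $z$. The function $h_1$ is independent of the pool used for the first draw. By (4) and Hölder's inequality,
$$\mathbb E\,D^*(h)^{-\theta}=\mathbb E\prod_zh_1(z)^{-\theta\nu(z)}\le\prod_z\big\{\mathbb E\,h_1(z)^{-\theta}\big\}^{\nu(z)}.$$
The induction hypothesis bounds each factor. For the draw that uses no pool, Jensen's inequality replaces (4), and the equality becomes an upper bound.

**Step 3: Rao–Blackwellizing the pools.** By Sethuraman (1994), a pool can be written as $\sum_jw_j\delta_{A_j}$. Here the atoms $A_j$ are i.i.d. from $\nu$, and $w_j=\beta_j\prod_{i<j}(1-\beta_i)$ for independent $\mathrm{Beta}(1,\theta)$ variables $\beta_j$, independent of the atoms.

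To *list* a pool, reveal its weights and atoms until the remaining mass is at most $e^{-\Lambda}$. The variables $-\log(1-\beta_j)$ are exponential with rate $\theta$. The number of listed atoms is therefore $1+\mathrm{Poisson}(1)$, with mean $2$.

List every separator pool. List the connector pool $(i,a,a')$ when $a$ and $a'$ are listed at positions $i-1$ and $i$. Denote all this information by $\mathcal A$. The expected number of listed atoms is at most $2\ell+8\ell=10\ell$.

The pools are conditionally independent given $\mathcal A$, and a round uses each at most once. Thus $\bar D=\mathbb E[D^*\mid\mathcal A]$ is obtained by replacing the unrevealed part of every pool with its mass times its base law. Since $x\mapsto x^{-\theta}$ is convex, (5) also holds for $\bar D$. By Markov's inequality, for each $h$, with probability at least $1-e^{-u}$,
$$\log\bar D(h)\ge\mathsf P(\log h)-\Lambda u.\tag{6}$$

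**Step 4: the null text.** Let $\Pi'$ be the law of $\mathcal A$ above. Let $\Pi$ be the law obtained by the same listing procedure with uniform atoms. Each alphabet has at most $N^g$ elements, so the chain rule gives
$$\mathrm{KL}(\Pi'\|\Pi)\le10\ell g\log N.$$

The null text draws $\mathcal A\sim\Pi$ and a uniform initial context. It then generates independent rounds from the following law $D^0$. A listed pool gives mass $(1-\eta)w_j$ to each listed atom and spreads the remaining mass uniformly. Unlisted pools and the first connector are replaced by uniform draws. This text is independent of the key.

For every $\mathcal A$, we claim that
$$D^0\ge\tfrac12N^{-g}\bar D.\tag{7}$$
In a listed pool, suppose a value has total listed weight $w$. Its probability is at most $w+e^{-\Lambda}$ under $\bar D$. Under $D^0$ it is at least $(1-\eta)w+\eta N^{-g}=(1-\eta)w+N^{2g}e^{-\Lambda}$. The ratio of the latter probability to the former is at least $1-\eta$, and at least $N^{2g}$ for an unlisted value.

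A connector drawn from an unlisted pool has ratio at least $N^{-g}$, and it is adjacent to a separator with an unlisted value. Each such separator compensates for its two neighbors. The first connector costs $N^{-g}$, and $(1-\eta)^{2\ell}\ge1/2$. This proves (7).

**Step 5: conclusion.** Put
$$u=\log(2R\,2^MN^m),\qquad\delta=\Lambda u+g\log N+\log2,\qquad\beta=5(R\delta+1).$$
Apply (6) to each of the at most $R\,2^MN^m$ functions $h=e^{\beta V_i(\text{next state})}$. Together with (7), this verifies (2) with $\delta_i=\delta$, on an event of $\Pi'$-probability at least $1/2$.

Now combine Lemma B.1 with (1). The null text starts with $a_0$ with probability $N^{-m}$, and the keys of Step 1 have probability at least $0.2$. Therefore
$$\log(1/\alpha)\le C\,(R\delta+\ell g\log N).$$
We have $\Lambda\le CG$ and $u\le C(M+G)$, so $\delta\le C\Xi$. By the choice of $\ell$ and the assumption $\Xi<n\log N$, both terms are at most $C\sqrt{n\Xi\log N}$. ∎
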